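# Particle gradient descent can need exponentially many particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuntz, Lim and Johansen (2023) train latent variable models with particle gradient descent (PGD), and expect its long-run bias to fade as the particle number $N$ grows and the step size shrinks. We study this claim for models with a Lipschitz gradient and a strongly log-concave marginal likelihood. Take two parameters, one latent variable with a standard Gaussian prior, and an observation log-density that varies by at most $B$ over the latent space. For suitable fixed Lipschitz and concavity constants, we show that long-run accuracy requires $e^{\Theta(B)}$ particles in the worst case. Without the bound $B$, no particle number need suffice. We build a single model with uniformly sub-Gaussian posteriors on which PGD's time-averaged estimate, started from zero, diverges in probability for every sufficiently large $N$ and every sufficiently small step size. Both failures persist in continuous time. On the same models, the continuous-time system with Langevin noise added to the parameters has stationary mean squared error $O(1/N)$.

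## 1 INTRODUCTION

Consider a model $p_\theta(x,y)$ with parameters $\theta\in\mathbb R^{D_\theta}$, latent variables $x\in\mathbb R^{D_x}$ and fixed data $y$. Write
$$\ell(\theta,x):=\log p_\theta(x,y),\qquad Z(\theta):=\int e^{\ell(\theta,x)}dx,\qquad \pi_\theta:=e^{\ell(\theta,\cdot)}/Z(\theta).$$
To maximize the marginal likelihood $Z$, Kuntz et al. (2023) propose PGD:
$$\theta_{k+1}=\theta_k+\frac hN\sum_{n=1}^N\nabla_\theta\ell(\theta_k,X_k^n),\qquad X^n_{k+1}=X_k^n+h\nabla_x\ell(\theta_k,X^n_k)+\sqrt{2h}\,W_k^n,\tag{1}$$
where the $W^n_k$ are independent standard Gaussians. This discretizes a gradient flow of the free energy $F(\theta,q)=\mathrm{KL}(q|\pi_\theta)-\log Z(\theta)$.

Their conjecture (C2) is that, for a stable step size, the time average of $\theta_k$ approaches a stationary point of $Z$. They allow for two biases, one reduced by decreasing $h$ and the other by increasing $N$.

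How large must $N$ be? If $Z$ is strongly log-concave, one might hope that a multimodal posterior only lengthens the transient, and that the long-run error remains of order $N^{-1/2}$ with a moderate constant. We show that this is false. The particles in (1) receive noise and the parameters do not. A parameter can therefore act as a one-way door, collecting particles in a region of negligible posterior mass. Those particles then hold $\theta_k$ far from the only stationary point of $Z$.

**Related literature and contributions.** Caprio et al. (2025) bound PGD's long-run error by $O(h^{1/2}+N^{-1/2})$ when $\ell$ is jointly strongly concave with a Lipschitz gradient. They also prove convergence of the flow under an extended log-Sobolev inequality. Zhang and Akyildiz (2026) obtain finite-particle bounds under joint contractivity. Sharrock and Akyildiz (2026) obtain them for a modified algorithm that translates the particles as $\theta$ changes.

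Akyildiz et al. (2025) add noise of variance $2h/N$ to the parameter update, obtaining the interacting particle Langevin algorithm (IPLA). They anticipate that this noise will matter in nonconvex problems by helping $\theta$ escape local optima. In our examples it matters although $Z$ has no spurious optimum.

The door is Smoluchowski's (1912) trapdoor, simulated by Skordos and Zurek (1992). It is classical that such rectifiers can work when kept colder than their surroundings (Feynman et al., 1963, Ch. 46). Al-Hiyasat et al. (2025) find ratchet currents for a cold tracer coupled to hot particles. We know of no earlier use of this mechanism to bound PGD's particle requirement from below.

Our contributions, all for models with a Lipschitz gradient and strongly log-concave $Z$, are:

1. A lower bound on the particle number that is exponential in the size $B$ of the posterior's departure from a Gaussian (Thrm. 1).
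2. A single model on which PGD, started from $\theta_0=0$, diverges for all large $N$ and small $h$ (Thrm. 2).
3. An upper bound under a log-Sobolev inequality, which shows that the first result is sharp up to the constant in the exponent (Thrm. 3).

**Setting and notation.** We put $\theta(t):=\theta_{\lfloor t/h\rfloor}$ and $\bar\theta(t):=t^{-1}\int_0^t\theta(t')dt'$. The value $h=0$ stands for the stochastic differential equation of which (1) is the Euler–Maruyama scheme. The relative Fisher information is $I(q|\pi):=\int|\nabla\log(q/\pi)|^2dq$. The letters $c,C$ denote positive universal constants that may change between lines.

**Assumption 1.** $\ell$ is twice continuously differentiable, $\|\nabla^2\ell\|\le L$, and $\log Z$ is finite and $\lambda$-strongly concave, with maximizer $\theta_*$.

**Assumption 2.** For every $\theta$, the supremum and infimum of $x\mapsto\ell(\theta,x)+|x|^2/2$ differ by at most $B$.

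By Holley and Stroock (1987), Assumpt. 2 implies the following log-Sobolev inequality with $\alpha=e^B$:
$$\mathrm{KL}(q|\pi_\theta)\le\tfrac\alpha2\,I(q|\pi_\theta)\qquad\text{for all }\theta,q.\tag{2}$$

## 2 THE NUMBER OF PARTICLES

Our examples have $D_\theta=2$ and $D_x=1$. We start the parameters in the cone
$$\mathcal C:=\{(r\cos\phi,r\sin\phi):r\ge0,\ 0\le\phi\le1\},$$
which contains the usual choice $\theta_0=0$.

**Theorem 1.** There are universal constants $L,\lambda,h_0,N_0,R_0>0$ with the following property. For every $R\ge R_0$ there is a smooth model satisfying Assumpt. 1, and Assumpt. 2 with $B=CR^2$, such that whenever
$$N_0\le N\le e^{R^2},\qquad 0\le h\le h_0,\qquad \theta_0\in\mathcal C,\qquad|\theta_0|\le R,$$
and whatever the initial particles,
$$\mathbb P\big(|\theta(t)-\theta_*|<R\big)\le e^{-cNR^2}\qquad\text{for all }t\ge e^{NR^2}.\tag{3}$$
Moreover, $\liminf_{t\to\infty}\mathbb E|\bar\theta(t)-\theta_*|\ge R$. If $|X_0^n|\ge CR$ for all $n$, then (3) holds for all $t\ge C$.

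Thus, from an overdispersed start, PGD is very likely to be wrong at any given time beyond a constant. Stacking these examples at growing scales defeats every large $N$ at once.

**Theorem 2.** With the same constants, there is one smooth model satisfying Assumpt. 1 and $\sup_\theta\pi_\theta(x)\le Ce^{-cx^2}$ such that
$$|\bar\theta(t)|\to\infty\quad\text{in probability as }t\to\infty$$
for every $N\ge N_0$, every $h\in[0,h_0]$, every $\theta_0\in\mathcal C$ and all initial particles.

The restriction $N\ge N_0$ disappears if we allow $D_x=N_0$. Indeed, the model $\sum_{i\le N_0}\ell(\theta/\sqrt{N_0},x_i)$ has the same $L$ and $\lambda$. After rescaling $\theta$, running PGD on it with $N$ particles is running PGD on $\ell$ with $NN_0$ particles.

We prove both theorems in Sec. 3. For the converse, let
$$\ell_N(\theta,x^{1:N}):=\sum_{n=1}^N\ell(\theta,x^n),\qquad \Pi_N\propto e^{\ell_N}.$$

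**Theorem 3.** Suppose that Assumpt. 1 and (2) hold, in any dimensions, and that $0<h\le1/(4L)$. If the initial law $\nu_0$ has finite second moments, then
$$\frac1K\sum_{k=1}^K\mathbb E|\theta_k-\theta_*|^2\le\frac{1+L^2\alpha^2}{\lambda^2}\left[\frac{8\,\mathrm{KL}(\nu_0|\Pi_N)}{NKh}+\frac{16LD_\theta}N+44L^2hD_x\right].$$

See App. C for the proof. To combine the bounds, fix $D_\theta=2$, $D_x=1$ and the constants $L,\lambda$ of Thrm. 1. Let $N_*(B)$ be the least integer such that every $N\ge N_*(B)$ achieves
$$\limsup_{h\downarrow0}\,\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E|\theta_k-\theta_*|^2\le1$$
for all models satisfying Assumpts. 1 and 2, and all $\nu_0$ with finite second moments and finite $\mathrm{KL}(\nu_0|\Pi_N)$.

**Corollary 1.** For large $B$, $\;e^{cB}\le N_*(B)\le Ce^{2B}$.

*Proof.* For the upper bound, set $\alpha=e^B$ in Thrm. 3. For the lower bound, apply Thrm. 1 with $\theta_0$ uniform on $\mathcal C\cap\{|\theta|\le1\}$ and independent Gaussian particles. ∎

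**Comparison with the flow and with related samplers.** The law $\Pi_N$ is invariant for continuous-time IPLA (Akyildiz et al., 2025, Prop. 3.3). The marginal Metropolis–Hastings method of Kuntz et al. (2023, App. H) targets $\pi_N\propto\max_\theta e^{\ell_N(\theta,\cdot)}$. Neither law is sensitive to $B$, and the flow has no trap.

**Proposition 1.** Let Assumpt. 1 hold.

- (a) Under $\Pi_N$, $\mathbb E|\theta-\theta_*|^2\le D_\theta/(\lambda N)$.
- (b) If $\hat\theta(x^{1:N})$ is a measurable maximizer of $\ell_N(\cdot,x^{1:N})$, then $\mathbb E|\hat\theta-\theta_*|^2\le(L/\lambda)^{D_\theta/2}D_\theta/(\lambda N)$ under $\pi_N$.
- (c) If (2) holds, then along the flow $F-\min F$ is at most $e^{-t/T}$ times its initial value, where $T:=\alpha/2+(1+L^2\alpha^2)/\lambda$.

Part (a) is essentially due to Akyildiz et al.; App. C proves all three parts. By (c), the flow relaxes in time $e^{O(R^2)}$ on the models of Thrm. 1. Hence any general long-run guarantee for PGD in terms of $L$, $\lambda$ and that relaxation time must demand a particle number at least polynomial in it.

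App. G of Kuntz et al. asserts that, when the M step has a unique solution, continuous-time PGD has a stationary law under which $x^{1:N}\sim\pi_N$ and $\theta=\hat\theta(x^{1:N})$. This fails already in their Ex. 1, where $\hat\theta$ evaluated along the particles has a Brownian part while $\theta(t)$ is differentiable. Our examples lie outside that uniqueness assumption, and show how far apart PGD and $\pi_N$ can be in general.

## 3 THE TRAPDOOR

In our model, a particle that climbs out of the central mode falls into a shallow antechamber. A high wall separates the antechamber from a remote mode of tiny posterior mass. The polar angle $\phi$ of $\theta$ controls the wall's height.

A particle in the antechamber pushes $\phi$ up with a force of order $1/N$. The wall eventually disappears, the particle slides into the remote mode, and a much weaker spring restores the wall. Particles in the remote mode do not push the door open. They do pull $\theta$ outwards onto an arc, along which $\phi$ can move almost freely even though $\log Z$ is strongly concave.

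### 3.1 The model

Set
$$H=200,\quad J=1000,\quad u_1=H+8,\quad u_2=u_1+J+3,\quad u_3=u_2+25.$$
Fix smooth functions $V,g,a$ on $[0,\infty)$, and a smooth $2\pi$-periodic function $\rho$, as follows.

- **Landscape.** $V(u)=u^2/2$ for small and for large $u$, $V>0$ on $(0,\infty)$, and $V\ge2$ on $[H,\infty)$. Also,
$$V'\le1\text{ on }[0,H+1],\qquad V'\le-3/J\text{ on }[H+1,u_3],$$
$$V'\le-4\text{ on }[H+1,H+7]\cup[u_1+J,u_3].$$
These conditions are compatible: $V(H)$ can exceed $190$, and the required descent is less than $160$.
- **Wall.** $g\ge0$ is supported in $[H,u_2]$, and $g\ge1$ on $[H+1,u_2-1]$. Also, $g'\le2$ on $[H,H+1]$, $g'\le0$ on $[H+1,H+7]\cup[u_1,\infty)$, and $g'\le-4$ on $[u_1,u_1+J]$. So $g$ rises steeply on $[H+7,u_1]$.
- **Switch.** $a$ is nondecreasing, vanishes on $[0,H]$, and equals $1$ on $[H+1,\infty)$.
- **Hinge.** $0\le\rho\le1$, $\rho'>0$ on $[0,1)$, $\rho'(1)=0$, $\rho(1/3)\le1/4$, and $(1-\rho(2/3))\|g'\|_\infty\le1/J$.

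Choose $r_0\ge8$ with $r_0^2\ge6J(1+\|g\|_\infty\|\rho'\|_\infty)$. Then fix three more smooth functions on $[0,\infty)$.

- $\chi$ takes values in $[0,1]$, is supported in $[1,5r_0]$, is nondecreasing on $[0,r_0]$, and equals $1$ on $[r_0,4r_0]$.
- $\zeta$ is nondecreasing, $\zeta(r)=r$ on $[0,2r_0]$, and $\zeta$ is constant on $[3r_0,\infty)$.
- $\eta\ge0$, $\eta'\le1$, $\eta(r)=r$ near $0$, and $\eta=0$ on $[1,\infty)$.

For $\vartheta\in\mathbb R^2$ with polar coordinates $(r,\phi)$, let
$$M(\vartheta):=\zeta(r)-\eta(r)(1-\cos\phi).$$
This function is smooth because it equals the first coordinate of $\vartheta$ near the origin. With $\mu:=1/(1+\|M\|_\infty)$, define
$$U_R(\vartheta,u):=\frac{u^2}2-V(u)-g(u)[1-\chi(r)\rho(\phi)]+\mu a(u)M(\vartheta)-e^{-3R^2}\chi(r)(1-\cos\phi).$$

The function $U_R$ and its first two derivatives are bounded uniformly in $R$. Moreover, there is a constant $\kappa$ such that $U_R$:

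- is locally constant in $u$ for $u\notin[1/\kappa,\kappa]$;
- is constant in $\vartheta$ for $r>\kappa$, and affine in $\vartheta$ for $r<1/\kappa$;
- vanishes when $u,r<1/\kappa$.

Now set, in this order,
$$L:=1+2\sup_R\|\nabla^2U_R\|_\infty,\quad A:=(L+1)u_3,\quad\delta:=\frac1{32A^2},\quad\lambda:=\frac{\mu\delta}{12r_0},\quad N_0:=\lceil1/\delta\rceil.$$
Next we choose $h_0$ sufficiently small, and in particular so that $h_0(2+Lu_3)\le1/2$. Last, we choose $R_0>\kappa^2$ sufficiently large. The constants $c,C$ below do not depend on $R_0$.

Call a finite or infinite sequence $\mathcal R=(R_1,R_2,\dots)$ *admissible* if $R_1\ge R_0$ and $R_{j+1}\ge R_0R_j$ for $j\ge1$. Its model is
$$\ell(\theta,x):=-\lambda|\theta|^2-\frac{x^2}2+\sum_{R\in\mathcal R}R^2\,U_R\!\left(\frac\theta R,\frac{|x|}R\right).\tag{4}$$

**Lemma 1.** The model (4) is smooth and satisfies Assumpt. 1, with $|\theta_*|\le1$, $\ell(\theta,x)\le-cx^2$ and $\pi_\theta(x)\le Ce^{-cx^2}$. If $\mathcal R=(R)$, it also satisfies Assumpt. 2 with $B=CR^2$.

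See App. A for the proof. Up to an additive constant, (4) is the log-likelihood of a Gaussian latent variable and a binary observation with success probability $e^{\ell+cx^2}$.

### 3.2 One step of PGD

In this subsection and the next, $\mathcal R$ is finite with largest element $R$. We write $Q:=e^{R^2}$, and assume $0<h\le h_0$ and $N_0\le N\le Q$. Let $(r,\phi)$ be the polar coordinates of $\theta/R$, let $u^n:=|X^n|/R$, and define
$$\mathcal S:=\{\theta\in\mathcal C:r\le4r_0\}\times\mathbb R^N.$$
A superscript $+$ marks the next iterate, and a bar marks an average over the particles.

The scaled drift is $b(u):=R^{-1}\partial_x\ell(\theta,Ru)$. Since $\ell$ is even in $x$, each particle satisfies
$$u^+\ge\tilde u:=u+hb(u)+\sqrt{2h}\,\xi/R,\qquad \mathbb E\,Q^{\beta\tilde u}=Q^{\beta u+h(\beta b(u)+\beta^2)}\quad(\beta\in\mathbb R),\tag{5}$$
with $\xi$ standard Gaussian. Let $s$ be the piecewise linear function on $[0,1]$ with
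$$s(0)=u_1,\qquad s(1/3)=u_1+J,\qquad s(1)=u_1+J+1=u_2-2.$$

**Lemma 2.** The set $\mathcal S$ is invariant. So is $\mathcal C\times\mathbb R^N$, even if $\mathcal R$ is infinite. At every state in $\mathcal S$:

- (a) If at least $\delta N$ particles have $u\ge H+1$, then $r^+\ge\min\{r_0,r+h\lambda r_0\}$.
- (b) $|b(u)|\le Lu$, and $b\ge4$ on $[u_2,u_3]$.
- (c) If $r\ge r_0$, then $\phi^+-\phi=h\gamma[\bar g\rho'(\phi)-Q^{-3}\sin\phi]$ for some $\gamma\in[c,2/r_0^2]$, and $|s(\phi^+)-s(\phi)|\le h$.
- (d) If $r\ge r_0$, then $b\ge-4$ on $[0,H+2]$, and $b\ge3$ on $[H+1,H+7]\cup[s(\phi),u_3]$. If also $\phi\ge2/3$, then $b\ge2/J$ on $[H+1,u_3]$.

See App. A for the proof. We measure a particle's progress by $w:=\min\{w_1,w_2,w_3\}$, where
$$\begin{aligned}w_1(u)&:=1-\tau+\tau^2,\qquad\tau:=\min\{1/2,Q^{5(u-H-3)}\},\\ w_2(\phi,u)&:=\tfrac12-\tfrac\phi4+Q^{-2}e^{-u}+Q^{H+1-u},\\ w_3(\phi,u)&:=Q^{-1}+Q^{s(\phi)-u}.\end{aligned}$$
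The three pieces describe the climb, the antechamber and the far side of the wall. Each is nonincreasing in $u\in\mathbb R$, and $Q^{-1}\le w\le1$. For the whole system, put
$$\Psi:=e^{d(\phi)}\prod_{n=1}^Nw(\phi,u^n),\qquad d(\phi):=Q^{s(\phi)-u_2-17}\le Q^{-19}.$$
The main estimate is that $\Psi$ is almost a supermartingale.

**Lemma 3.** At every state in $\mathcal S$ with $r\ge r_0$, we have $\mathbb E\,\Psi^+\le\Psi+h(2/Q)^N$.

See App. B for the proof.

### 3.3 Proof of Theorem 1

We prove that, for any initial state in $\mathcal S$,
$$\mathbb P\big(|\theta(t)|<r_0R\big)\le Q^{-cN}\tag{6}$$
for all $t\ge Q^N$. If every particle starts with $u\ge u_3$, we prove it for all $t\ge C$.

On $\mathcal S$, define $f:=\min\{1,Q^{2\delta N}\Psi\}$ if $r\ge r_0$, and $f:=1$ otherwise. Write $f_k$ for its value at step $k$. It suffices to bound $\mathbb Ef_k$.

*Step 1: $f$ grows very slowly.* We claim that
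$$\mathbb Ef^+\le f+hQ^{-3N/4}.\tag{7}$$
This is trivial if $f=1$, so let $f<1$. Particles with $u<H+1$ have $w\ge3/4$. If fewer than $\delta N$ particles had $u\ge H+1$, we would get $\Psi\ge(3/4)^NQ^{-\delta N}\ge Q^{-2\delta N}$, a contradiction. So Lem. 2(a) gives $r^+\ge r_0$. Lem. 3 now yields (7), because $2^NQ^{-(1-2\delta)N}\le Q^{-3N/4}$.

*Step 2: $f$ can be made small.* Let
$$m_1:=\lceil1/h\rceil,\qquad m:=m_1+\lceil1/(\lambda h)\rceil,\qquad T_0:=2+1/\lambda\ge mh.$$
Call a particle *captured* if $u_k\ge u_2$ for $m_1\le k\le m$. Suppose that at least $3\delta N$ particles are captured. Then $r_m\ge r_0$ by Lem. 2(a), and each captured particle has $w\le2/Q$ at step $m$. Since $\delta N\ge1$,
$$f_m\le2Q^{2\delta N}(2/Q)^{3\delta N}\le Q^{-\delta N/2}.\tag{8}$$

Consider one particle. By symmetry we may assume $X_0\ge0$. Let $S_k:=R^{-1}\sqrt{2h}\sum_{i<k}W_i$, and consider the event
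$$|S_k-Ah\min\{k,m_1\}|\le1\qquad\text{for all }k\le m.\tag{9}$$
On this event, $z_k:=X_k/R-S_k+Ah\min\{k,m_1\}$ stays within $1$ of $X_k/R$. By Lem. 2(b):

- if $k<m_1$ and $0\le z_k\le u_3-1$, then $z_{k+1}\ge z_k+h(A-Lu_3)=z_k+hu_3$;
- if $u_2+1\le z_k\le u_3-1$, then $z_{k+1}\ge z_k$;
- if $z_k\ge u_3-1$, then $z_{k+1}\ge z_k-hL(z_k+1)\ge u_2+1$.

Hence $z_k\ge u_2+1$ for $m_1\le k\le m$, and the particle is captured.

The Gaussian maximal inequality gives
$$\mathbb P\Big(\max_{k\le m}|S_k|>1\Big)\le2Q^{-1/(4T_0)}.\tag{10}$$
Translating a symmetric set by a vector $v$ multiplies its standard Gaussian measure by at least $e^{-|v|^2/2}$. The event (9) is such a translate of $\{\max_{k\le m}|S_k|\le1\}$, with $|v|^2=A^2R^2hm_1/2\le A^2R^2$. It therefore has probability at least $Q^{-A^2}$.

These events are independent across particles, and $\lceil3\delta N\rceil A^2\le N/8$. So (8) holds with probability at least $Q^{-N/8}$, from every state in $\mathcal S$.

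*Step 3: arbitrary initial particles.* Let $j:=\lceil Q^{N/4}\rceil$. By Step 2 and the Markov property, one of $f_m,f_{2m},\dots,f_{jm}$ is at most $Q^{-\delta N/2}$, except with probability at most $\exp(-Q^{N/8})$. Applying (7) from the first such time gives
$$\mathbb Ef_{jm}\le\exp(-Q^{N/8})+Q^{-\delta N/2}+jT_0Q^{-3N/4}\le Q^{-cN}.$$
This bound is uniform over the initial state, so it holds at every step $k\ge jm$. Since $jmh+h\le Q^N$, we obtain (6).

*Step 4: overdispersed initial particles.* A particle that starts with $u\ge u_3$ is captured whenever $\max_{k\le m}|S_k|\le1$. This follows from the last two cases in Step 2, with $A$ replaced by $0$.

By (10) and independence, at least half of the particles are captured, except with probability at most $2^N(2Q^{-1/(4T_0)})^{N/2}$. So (7) and (8) give $\mathbb Ef_k\le Q^{-cN}$ for $m\le k\le jm$. Step 3 covers all later $k$.

*Step 5: conclusion.* The constants in (6) do not depend on $h$. As $\nabla\ell$ is Lipschitz, the Euler–Maruyama scheme converges in probability at each fixed time. Hence (6), whose event is open, extends to $h=0$. So does the invariance of the closed sets in Lem. 2.

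Now take $\mathcal R=(R)$. Since $|\theta_*|\le1$, (6) implies (3). On $\mathcal C$, the first coordinate of $\theta$ is at least $|\theta|/2$. Therefore $\liminf_t\mathbb E|\bar\theta(t)|\ge r_0R/4\ge R+1$. ∎

### 3.4 Proof of Theorem 2

Take $R_j:=R_0^{j^2}$ for $j\ge1$, and fix $N$ and $h$.

*Step 1: there is no invariant probability measure on $\mathcal C\times\mathbb R^N$.* Fix an initial state in this set, and let $t_j:=e^{NR_j^2}$. For large $j$, (6) applies at time $t_j$ to the truncated model with scales $R_1,\dots,R_j$.

Drive the full and truncated systems with the same noise. They agree until $|\theta|$ or some $|X^n|$ reaches $R_{j+1}/\kappa$. In the truncated system, $|\theta|\le4r_0R_j$ and $|\partial_x\ell+x|\le CR_j$. Variation of constants gives
$$|X^n(t)|\le|X^n_0|+CR_j+|Y^n(t)|,$$
where $Y^n$ is an Ornstein–Uhlenbeck process started at zero, discretized if $h>0$.

Gaussian tail bounds and a union bound over time show that the two systems separate before $t_j$ with probability at most $C_hNt_j\exp(-cR_{j+1}^2)$, where $C_h$ may depend on $h$. This tends to zero because $R_{j+1}/R_j\to\infty$.

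Hence $|\theta(t_j)|\to\infty$ in probability for the full system, from every initial state. By dominated convergence, an invariant probability measure would give no mass to any bounded set of parameters, which is impossible.

*Step 2: the time average diverges.* The process is Feller. By the Krylov–Bogolyubov argument, every vague limit of its time-averaged laws is a finite invariant measure, and so is zero. Thus the expected fraction of time spent in any compact set tends to zero.

Write $\theta^{(1)}$ for the first coordinate of $\theta$, and let
$$G(x):=\partial_{\theta^{(1)}}\ell(0,x)=\mu\sum_jR_j\,a(|x|/R_j).$$
This is nonnegative and tends to infinity with $|x|$. So $|\theta|+\bar G$ has compact sublevel sets, and its time average tends to infinity in probability.

Since $|\theta|\le2\theta^{(1)}$ on $\mathcal C$, the Lipschitz bound gives
$$\theta^{(1)}_{k+1}\ge(1-2hL)\theta_k^{(1)}+h\bar G_k.$$
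For $h=0$, the corresponding inequality is $\dot\theta^{(1)}\ge-2L\theta^{(1)}+\bar G$. In both cases, variation of constants shows that $\int_0^{2t}\theta^{(1)}\ge(4L)^{-1}\int_0^t\bar G$ for large $t$. Therefore
$$|\bar\theta(2t)|\ge\frac ct\int_0^t(|\theta|+\bar G)\,dt'\to\infty\quad\text{in probability.}\qquad∎$$

## 4 DISCUSSION

PGD and IPLA share a mean-field limit and have comparable guarantees for jointly log-concave models. Our results separate their continuous-time versions within a class where both the optimization problem and the flow are well behaved. Under Assumpts. 1 and 2, a number of particles independent of $B$ makes IPLA's invariant law accurate, while PGD can need $e^{\Theta(B)}$.

Three questions remain open:

- What is the best constant in the exponent of Cor. 1?
- Does an exponential lower bound hold when $\ell$ is also concave in $\theta$?
- How much parameter noise is needed to rule out traps?

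**Limitations.** The examples are worst-case constructions with very large constants, and we make no claim that common models contain trapdoors. They use fixed $N$ and $h$ and require $\theta_0\in\mathcal C$. For general initial particles, we establish (3) only after a time exponential in $NR^2$. We do not analyze the quasi-Newton variant of PGD. Our comparisons with IPLA and the marginal method concern the laws $\Pi_N$ and $\pi_N$, and say nothing about mixing times or discretization errors.

## A PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* The sum in (4) is locally finite, and its terms do not depend on $x$ near $x=0$. So $\ell$ is smooth. The Hessian of the term with scale $R$ vanishes unless $|x|/R$ or $|\theta|/R$ lies in $[1/\kappa,\kappa]$. As $R_0>\kappa^2$, at most two terms contribute at any point, whence $\|\nabla^2\ell\|\le L$. For a single scale, Assumpt. 2 follows from the boundedness of $U_R$.

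Let $\tilde\ell(\theta,x):=\ell(\theta,x)-\ell(\theta,0)$. Since $g(1-\chi\rho)\ge0$ and $\mu|M|\le1$,
$$\tilde\ell(\theta,x)\le-\frac{x^2}2+\sum_{R\in\mathcal R}R^2\Big[\frac{u^2}2-V(u)+a(u)\Big]_{u=|x|/R}.$$
Scales above $\kappa|x|$ contribute nothing. If any scales remain, the largest of them combines with $-x^2/2$ to give $-R^2(V-a)\le-cx^2$. The others have $u>\kappa$ and contribute at most $2\kappa^2x^2/R_0^2$ in total. Thus $\ell\le\tilde\ell\le-cx^2$.

Also, $\tilde\ell=-x^2/2$ for $|x|<R_0/\kappa$. This bounds $\int e^{\tilde\ell}dx$ from below and gives the bound on $\pi_\theta$.

Next, $|\nabla_\theta\tilde\ell|\le L|x|$ and $\|\nabla_\theta^2\tilde\ell\|\le2L$, and both vanish for $|x|<R_0/\kappa$. So the gradient and Hessian of $\log\int e^{\tilde\ell}dx$ are bounded by
$$C\int_{|x|\ge R_0/\kappa}(1+x^2)e^{-cx^2}dx.$$
The function $\ell(\cdot,0)$ has zero gradient at the origin and Hessian $-2\lambda\,\mathrm{Id}+O(e^{-3R_0^2})$. For large $R_0$, it follows that $\nabla^2\log Z\preceq-\lambda\,\mathrm{Id}$ and $|\nabla\log Z(0)|\le\lambda$. Hence $|\theta_*|\le1$. ∎

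*Proof of Lemma 2.* We have
$$\partial_\phi U_R=g\chi\rho'-(\mu a\eta+e^{-3R^2}\chi)\sin\phi.$$
This is nonnegative at $\phi=0$ and nonpositive at $\phi=1$. So $\nabla_\theta\ell$ points weakly inwards on both edges of $\mathcal C$. Let $v$ be the inward unit normal of an edge. Any $\theta\in\mathcal C$ projects orthogonally onto that edge, at distance $\langle\theta,v\rangle$. The Lipschitz bound then gives $\langle\theta^+,v\rangle\ge(1-hL)\langle\theta,v\rangle\ge0$. Thus $\mathcal C$ is invariant.

Now work in units of the largest scale $R$. The smaller scales add at most $C/R_0$ to the drift of $\theta/R$, and nothing once $r>\kappa/R_0$. They add nothing to $b(u)$ for $u>\kappa/R_0$. We may assume $\kappa/R_0\le1/L$.

For $r\le3r_0$ the drift is bounded, so $r^+\le4r_0$ if $h_0$ is small. For $r_0\le r\le4r_0$, the radial and tangential components of the drift are
$$-2\lambda r+\mu\bar a\zeta'(r)\qquad\text{and}\qquad r^{-1}[\bar g\rho'(\phi)-Q^{-3}\sin\phi].\tag{11}$$
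If $r\ge3r_0$, then $(r^+)^2\le(1-2h\lambda)^2r^2+Ch^2\le r^2$. So $\mathcal S$ is invariant.

(a) On $\mathcal C\cap\{r\le2r_0\}$, we have $\partial_rM\ge\cos1>1/2$ and $\chi'\ge0$. At the origin, we take the radial direction to be $\phi=0$. Since $\bar a\ge\delta$, the radial drift is at least
$$-4\lambda r_0+\mu\delta/2-CQ^{-3}-C/R_0\ge\lambda r_0.$$
For $r\ge2r_0$, we have $r^+\ge r-Ch\ge r_0$.

(b) The first bound follows from $\partial_x\ell(\theta,0)=0$. On $[u_2,u_3]$, $b=-V'\ge4$.

(c) By (11),
$$\tan(\phi^+-\phi)=\frac{h[\bar g\rho'(\phi)-Q^{-3}\sin\phi]}{r\,(r+O(h))}.$$
This gives the formula for small $h_0$. The slope of $s$ is at most $3J$, so the second claim follows from the choice of $r_0$.

(d) For $u\le\kappa/R_0$, use (b). For larger $u$, we have $a'M\ge0$ on $\mathcal C$, and so
$$b\ge-V'-(1-\rho(\phi))g'.$$
On $[u_1,u_1+J]$ with $\phi\le1/3$, this is at least $\frac34\cdot4=3$. If $\phi\ge1/3$, then $s(\phi)\ge u_1+J$, and $b\ge4$ on $[u_1+J,u_3]$ for every $\phi$. The remaining bounds follow directly from the conditions on $V$, $g$ and $\rho$. ∎

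## B PROOF OF LEMMA 3

Given the current state, $\phi^+$ is deterministic and the particles move independently. For each particle, put
$$\Delta:=\mathbb E\,w(\phi^+,u^+)-w(\phi,u).$$
Say that the particle has *type $i$* if $w=w_i$ at $(\phi,u)$, breaking ties arbitrarily. By monotonicity, we then have $\Delta\le\mathbb E\,w_i(\phi^+,\tilde u)-w_i(\phi,u)$. Abbreviate $s=s(\phi)$ and $d=d(\phi)$. We show below that
$$\Delta\le\begin{cases}-hQ^{5(u-H-3)}&\text{for type 1, in which case }u\le H+2,\\-hQ^{-3}&\text{for type 2, in which case }H+1\le u\le s+1,\\-hQ^{s-u}&\text{for type 3 with }u\le u_3,\\ \phantom{-}hQ^{s-u_3+1}&\text{for type 3 with }u>u_3.\end{cases}\tag{12}$$

Independence and $\log(1+z)\le z$ give
$$\log\frac{\mathbb E\Psi^+}\Psi\le d(\phi^+)-d+\sum_n\frac{\Delta^n}{w(\phi,u^n)}.$$
Between $\phi$ and $\phi^+$, the derivative of $d(\cdot)$ lies in $[R^2Q^{-h}d,\ 3JR^2Q^hd]$. Let $n_g$ be the number of particles with $g(u)>0$. Since $\bar g\le Cn_g$, Lem. 2(c) gives
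$$d(\phi^+)-d\le hd\,(Qn_g-Q^{-4}\sin\phi).$$

A particle with $g(u)>0$ has $H<u<u_2$. By (12), it satisfies
$$\Delta\le-h\min\{Q^{-15},Q^{17}d\}\le-2hQd.$$
So half of these particles' contributions absorbs the term $hdQn_g$.

Since $w\ge Q^{-1}$ and $N\le Q$, the particles with $u>u_3$ contribute at most $hQ^{s-u_3+3}=hQ^{-5}d$ in total. Using $w\le1$ for the others, we obtain
$$\log\frac{\mathbb E\Psi^+}\Psi\le hd\,(Q^{-5}-Q^{-4}\sin\phi)+\frac12\sum_{n:\,u^n\le u_3}\Delta^n,\tag{13}$$
where every term of the sum is negative. There are three cases.

- If $\phi\ge1/(3J)$, the first term of (13) is negative too.
- If $\phi<1/(3J)$, then $s\le u_1+1$ and $d\le Q^{-J-19}=Q^{-1019}$. Suppose that some particle has $w>2/Q$. That particle has $u<s+1$, so (12) gives $\Delta\le-hQ^{-5H-15}=-hQ^{-1015}$. Again the right side of (13) is negative.
- In the remaining case every particle has $w\le2/Q$. Then $\Psi\le2(2/Q)^N$, and (13) gives $\mathbb E\Psi^+\le(1+h/2)\Psi$.

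The lemma follows in each case. ∎

*Proof of (12).*

**Type 1.** If $u>H+2$, then $w_2<3/4\le w_1$. So $u\le H+2$ and $\tau=Q^{5(u-H-3)}\le Q^{-5}$. By Lem. 2(d) and monotonicity, we may replace $b$ by $-4$. Removing the truncation in $\tau$ only increases $w_1$. Hence (5) gives
$$\Delta\le-\tau(Q^{5h}-1)+\tau^2(Q^{60h}-1)\le-hR^2\tau\,(5-60\tau Q^{60h})\le-h\tau.$$

**Type 2.** If $u<H+1$, then $w_2>1\ge w_1$. If $u>s+1$, then $w_3<2/Q<w_2$. So $H+1\le u\le s+1\le u_2-1$. This particle has $g(u)\ge1$, and therefore
$$\bar g\ge1/N\ge Q^{-1}.$$
This is the step that has no counterpart in the mean-field limit.

The term $Q^{H+1-u}$ of $w_2$ decreases in mean if $u\le H+7$, because $b\ge3$ there. Otherwise it increases by at most
$$Q^{-6}\big(Q^{h(1+Lu_2)}-1\big)\le hQ^{-4}.$$
The term $Q^{-2}e^{-u}$ is multiplied in mean by $\exp(h(R^{-2}-b))$. Now use Lem. 2(b)–(d).

- If $\phi\le2/3$, then $\rho'(\phi)\ge c$. So $-\phi/4$ decreases by at least $chQ^{-1}$, while $Q^{-2}e^{-u}$ increases in mean by at most $ChQ^{-2}$.
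- If $\phi>2/3$, then $b\ge2/J$. So $Q^{-2}e^{-u}$ decreases in mean by at least $chQ^{-2}$, while $-\phi/4$ increases by at most $ChQ^{-3}$.

In both cases $\Delta\le-hQ^{-3}$.

**Type 3.** Here $u\ge s$, because $w\le1$. By (5) and Lem. 2(c),
$$\Delta\le Q^{s-u}\big(Q^{h(2-b)}-1\big).$$
If $u\le u_3$, then $b\ge3$, and the claim follows from $Q^{-h}\le1-h$. If $u>u_3$, then $b\ge-Lu$, so
$$\Delta\le hR^2(2+Lu)\,Q^{s-u+h(2+Lu)}.$$
For large $R_0$ the right side is decreasing in $u$. At $u=u_3$ it is at most $hQ^{s-u_3+1}$, because $h(2+Lu_3)\le1/2$. ∎

## C PROOFS OF THEOREM 3 AND PROPOSITION 1

The first proof uses the interpolation argument of Vempala and Wibisono (2019), in the form given by Balasubramanian et al. (2022). We treat the noiseless update through its Jacobian, much as Banerjee et al. (2025) do for Stein variational gradient descent.

*Proof of Theorem 3.* Write $(\theta,X)$ for the state at step $k$, and let $\mathcal G(\theta,X):=N^{-1}\nabla_\theta\ell_N(\theta,X)$. Put $\mathcal E:=N\,\mathbb E|\mathcal G(\theta,X)|^2$. We split the step into two parts and track the relative entropy with respect to $\Pi_N$, which we may assume is initially finite.

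First replace $\theta$ by $\theta^+=\theta+h\mathcal G(\theta,X)$. For fixed $X$, this is a diffeomorphism whose log-Jacobian is at least $-2hLD_\theta$. It increases $\ell_N$ by at least $\frac34Nh|\mathcal G|^2$. So the relative entropy changes by at most $2hLD_\theta-\frac34h\mathcal E$.

Next hold $\theta^+$ fixed. For $0\le t\le h$, set
$$X_t:=X+t\nabla_x\ell_N(\theta,X)+\sqrt2\,\mathcal W_t,$$
where $\mathcal W$ is a Brownian motion. Define
$$I_t:=\mathbb E\,I\big(\mathrm{Law}(X_t|\theta^+)\,\big|\,\pi_{\theta^+}^{\otimes N}\big),\qquad e_t:=L^2\,\mathbb E\big[N|\theta^+-\theta|^2+|X_t-X|^2\big].$$
The drift of $X_t$ differs from $\nabla_x\ell_N(\theta^+,X_t)$ by at most $e_t$ in mean square. By the Fokker–Planck equation and Young's inequality, the time derivative of the relative entropy is at most $-\frac34I_t+e_t$.

Integration by parts gives $\mathbb E|\nabla_x\ell_N(\theta^+,X_t)|^2\le I_t+2LND_x$. Therefore
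$$e_t\le L^2h^2\mathcal E+L^2h^2(2e_t+2I_t+4LND_x)+2L^2hND_x.$$
As $Lh\le1/4$, this rearranges to
$$e_t\le\mathcal E/14+I_t/7+4L^2hND_x.\tag{14}$$
Writing $\nu_k$ for the law at step $k$, we obtain
$$\mathrm{KL}(\nu_{k+1}|\Pi_N)-\mathrm{KL}(\nu_k|\Pi_N)\le2hLD_\theta+4L^2h^2ND_x-\frac12\int_0^h(\mathcal E+I_t)\,dt.\tag{15}$$

By tensorization and Otto and Villani (2000), (2) implies $W_2^2(q,\pi_\theta^{\otimes N})\le\alpha^2I(q|\pi_\theta^{\otimes N})$ for the 2-Wasserstein distance. The map $\mathcal G(\theta^+,\cdot)$ is $L/\sqrt N$-Lipschitz, and its mean under $\pi_{\theta^+}^{\otimes N}$ is $\nabla\log Z(\theta^+)$. Also, $N\,\mathbb E|\mathcal G(\theta^+,X_t)-\mathcal G(\theta,X)|^2\le e_t$. With (14), these facts give
$$\mathbb E|\nabla\log Z(\theta^+)|^2\le\frac3N\big(L^2\alpha^2I_t+e_t+\mathcal E\big)\le\frac{4(1+L^2\alpha^2)}N(\mathcal E+I_t)+12L^2hD_x.$$
Average over $t$ and $k$, telescope (15), and use $\lambda|\theta-\theta_*|\le|\nabla\log Z(\theta)|$. ∎

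*Proof of Proposition 1.* (a) The $\theta$-marginal of $\Pi_N$ is proportional to $Z^N$. Integration by parts gives
$$D_\theta=N\,\mathbb E\langle-\nabla\log Z(\theta),\theta-\theta_*\rangle\ge N\lambda\,\mathbb E|\theta-\theta_*|^2.$$

(b) For fixed $x^{1:N}$, we have $\ell_N(\theta)\ge\ell_N(\hat\theta)-NL|\theta-\hat\theta|^2/2$. Hence
$$|\hat\theta-\theta_*|^2\,e^{\ell_N(\hat\theta)}\le\Big(\frac{NL}{2\pi}\Big)^{D_\theta/2}\int|\theta-\theta_*|^2e^{\ell_N(\theta)}d\theta.$$
The same inequality without the squared distances shows that $\pi_N$ can be normalized. Now integrate over $x^{1:N}$, and use $Z(\theta)\le Z(\theta_*)e^{-\lambda|\theta-\theta_*|^2/2}$. The claim follows because the normalizing constant of $\pi_N$ is at least $Z(\theta_*)^N$.

(c) The transport bound above gives
$$|\nabla\log Z(\theta)|^2\le2\Big|\int\nabla_\theta\ell\,dq\Big|^2+2L^2\alpha^2I(q|\pi_\theta).$$
Combining this with (2) and strong concavity,
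$$F(\theta,q)-\min F\le\frac\alpha2I(q|\pi_\theta)+\frac{|\nabla\log Z(\theta)|^2}{2\lambda}\le T\Big(\Big|\int\nabla_\theta\ell\,dq\Big|^2+I(q|\pi_\theta)\Big).$$
This is the extended log-Sobolev inequality of Caprio et al. (2025). For models with a Lipschitz gradient, their Thrm. 2 shows that it implies the stated decay along the flow, from any initial law with finite second moments. ∎
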